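\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of the characterization of forests representable via
generalized subtour elimination constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized subtour elimination constraints (GSECs) bound the number of edges
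that a solution may use inside each set of vertices. Ota recently characterized
the families of forests that these constraints can represent, together with the
right-hand sides that represent them. We give a short proof of both results,
with no case analysis. Exchanging two universal quantifiers turns any system of
GSECs into a condition on the subgraphs of a forest, and the characterization
then follows from the definition of a minimal infeasible forest. The proof
extends to formulations with side constraints. It also shows that the polytope
inclusions in Ota's results are equivalent to pointwise inequalities between
set functions.
\end{abstract}

\noindent
\textit{Keywords:} representability, generalized subtour elimination
constraints, forests, monotone set functions

\section{Introduction}
\label{section:intro}

Many integer programming formulations for vehicle routing and network design
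contain \emph{generalized subtour elimination constraints}
(GSECs)~\cite{laporte,hall,dellamico,ghosal}. These constraints allow a solution
at most $|S|-f(S)$ edges inside each vertex set $S$, where the right-hand side
(RHS) function $f$ depends on the application. It is natural to ask which sets
of solutions can be obtained by varying $f$.

For vehicle routing, Ghosal et al.~\cite{ghosal} showed that a suitable $f$
exists when the feasible routes form a downward closed and permutation invariant
family. Ota~\cite{ota} then answered the question completely for forests. From
the minimal forests outside a family $\cF$, Ota builds a set function
$\ell_\cF$, and proves that $\cF$ can be represented exactly when it equals the
family $\Phi(\ell_\cF)$ of forests whose subgraphs all have at least as many
components as $\ell_\cF$ prescribes. (Here membership in $\cF$ is assumed to
depend only on the edge set.)

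The proof in~\cite{ota} is the only one we know of. Its central step
\cite[Lemma~1]{ota} is an argument by contradiction that tests a minimal
infeasible forest against every GSEC, with three cases according to how the
forest meets $S$. Identifying the admissible RHS functions takes a second case
analysis, with two nested arguments by contradiction \cite[Lemma~4]{ota}. Both
steps deal with the same difficulty: a minimal infeasible forest may satisfy the
GSEC on its own vertex set.

We remove this difficulty at the outset, by lowering each bound $|S|-f(S)$ to
the least bound of a superset of $S$. This is the standard way to make a set
function monotone in polymatroid theory (see~\cite[Chapter~44]{schrijver}),
although we need no result from that theory. It leads to the following
contributions.
\begin{itemize}
    \item We prove the main characterization \cite[Theorem~1]{ota} from two
    short lemmas (Section~\ref{subsection:main}). The first rewrites the GSECs
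    and does not involve minimal infeasible forests. The second concerns minimal
    infeasible forests and does not involve GSECs.
    \item From the same two lemmas, we obtain the description of all admissible
    RHS functions \cite[Theorem~2]{ota}, along with an equivalent pointwise
    criterion (Section~\ref{subsection:rhs}).
    \item We do the same for formulations with side constraints
    \cite[Proposition~1]{ota} (Section~\ref{section:extension}).
\end{itemize}

\noindent
The three characterizations, and the notions used to state them, are due to Ota.
We also retain a few elementary steps of the original proof, which we credit
where they occur. No earlier result is used without proof.

\medskip
\noindent
\textbf{Notation:} Throughout, $G=(V,E)$ is a finite undirected graph, and
$\Omega$ is the family of its acyclic subgraphs, or forests. A forest need not
contain every vertex, and the empty graph is a forest. We write $F'\subseteq F$
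for the subgraph relation, $\one_F\in\R^E$ for the incidence vector of $E(F)$,
and $|F|=|V(F)|-|E(F)|$ for the number of components of $F\in\Omega$. Adding the
missing vertices to $F$ gives the forest $F^+\coloneqq(V,E(F))$. For $x\in\R^E$
and $S\subseteq V$, the sum of $x_e$ over the edges with both ends in $S$ is
denoted $x(S)$. Inequalities between set functions are pointwise.

\section{Generalized subtour elimination constraints and minimal infeasible
forests}
\label{section:setup}

We first recall the definitions of~\cite{ota}.

\begin{definition}
An \emph{RHS function} is a map $f:2^V\to\Z$ with $f(\emptyset)=0$ and
$1\le f(S)\le|S|$ for nonempty $S$. Its GSECs define the polytope
\[
    \cP(f)\coloneqq\{x\in[0,1]^E : x(S)\le|S|-f(S),\ \forall S\subseteq V\}.
\]
A set $\cP\subseteq\R^E$ \emph{represents} $\cF\subseteq\Omega$ if its integer
points are exactly the vectors $\one_F$ with $F\in\cF$. We call $\cF$
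\emph{representable} if $\cP(f)$ represents it for some RHS function $f$, and
\emph{edge-consistent} if whether a forest belongs to $\cF$ depends only on its
edge set.
\end{definition}

A cycle violates the GSEC on its vertex set, so each integer point of $\cP(f)$
is the incidence vector of a forest. Hence, for edge-consistent $\cF$,
\begin{equation}
    \label{eq:represents}
    \cP(f)\text{ represents }\cF
    \iff \cF=\{F\in\Omega:\one_F\in\cP(f)\}.
\end{equation}

\begin{definition}
\label{def:ell}
For $\cF\subseteq\Omega$, let $\cM(\cF)$ be the set of \emph{minimal infeasible}
forests, that is, the minimal members of $\Omega\setminus\cF$ under the subgraph
relation. Put $\ell_\cF(\emptyset)\coloneqq0$ and, for nonempty $S\subseteq V$,
\[
    \ell_\cF(S)\coloneqq1+\max\{|H|:H\in\cM(\cF),\ V(H)=S\},
\]
where the maximum of the empty set is $0$. For any set function $g$ on $V$, put
\[
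    \Phi(g)\coloneqq\{F\in\Omega:|F'|\ge g(V(F')),\ \forall F'\subseteq F\}.
\]
\end{definition}

\begin{fact}
\label{fact:rhs}
If $\cF$ is edge-consistent and contains the empty graph, then $\ell_\cF$ is an
RHS function.
\end{fact}
\begin{proof}
All edgeless forests are in $\cF$. Thus each $H\in\cM(\cF)$ has an edge, and
$1+|H|\le|V(H)|$.
\end{proof}

\section{Representability via monotone bounds}
\label{section:representation}

Given an RHS function $f$, define $\hat f$ by
\begin{equation}
    \label{eq:hat}
    |S|-\hat f(S)=\min\{|T|-f(T):S\subseteq T\subseteq V\}.
\end{equation}
The minimum is an integer between $0$ and $|S|-f(S)$, so $\hat f$ is an RHS
function and $\hat f\ge f$.

\subsection{Proof of the main characterization}
\label{subsection:main}

Our first lemma reads one system of inequalities in three ways.

\begin{lemma}
\label{lemma:readings}
For every RHS function $f$ and every forest $F$,
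\[
    \one_F\in\cP(f)\iff F\in\Phi(\hat f)\iff F^+\in\Phi(f).
\]
\end{lemma}
\begin{proof}
Each of the three statements says that
\[
    |E(F')|\le|T|-f(T)\qquad
    \text{for all $F'\subseteq F$ and all $T$ with $V(F')\subseteq T\subseteq V$.}
\]
For the first, fix $T$ and maximize the left side over $F'$, which gives
$\one_F(T)\le|T|-f(T)$. For the second, fix $F'$ and minimize the right side
over $T$, which gives $|E(F')|\le|V(F')|-\hat f(V(F'))$, that is,
$|F'|\ge\hat f(V(F'))$. For the third, note that the graphs $(T,E(F'))$ are
exactly the subgraphs of $F^+$, and that such a graph has $|T|-|E(F')|$
components.
\end{proof}

The second lemma says that if some RHS function $g$ satisfies $\Phi(g)=\cF$,
then $\ell_\cF$ is the least one that does.

\begin{lemma}
\label{lemma:least}
Let $\cF\subseteq\Omega$.
\begin{enumerate}[(a)]
    \item If $\cF$ contains the empty graph, then $\Phi(\ell_\cF)\subseteq\cF$.
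    \item If $\cF=\Phi(g)$ for an RHS function $g$, then $\ell_\cF\le g$ and
    $\cF=\Phi(\ell_\cF)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A forest $F\notin\cF$ contains some $H\in\cM(\cF)$. As $H$ is nonempty,
$|H|<\ell_\cF(V(H))$, so $F\notin\Phi(\ell_\cF)$.

(b) Each $H\in\cM(\cF)$ has a subgraph $H'$ with $|H'|<g(V(H'))$. This subgraph
is outside $\Phi(g)$, so it is $H$ itself, and $1+|H|\le g(V(H))$. Since also
$g\ge1$ on nonempty sets, $\ell_\cF\le g$. Therefore
$\cF=\Phi(g)\subseteq\Phi(\ell_\cF)$. The empty graph is in $\Phi(g)$, so (a)
gives equality.
\end{proof}

The two equivalences with $\one_F\in\cP(f)$ in Lemma~\ref{lemma:readings} now
give the two directions of the theorem.

\begin{theorem}[{Ota~\cite[Theorem~1]{ota}}]
\label{thm:main}
An edge-consistent family $\cF\subseteq\Omega$ is representable if and only if
$\cF=\Phi(\ell_\cF)$.
\end{theorem}
\begin{proof}
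If $\cP(f)$ represents $\cF$, then $\cF=\Phi(\hat f)$ by~\eqref{eq:represents}
and Lemma~\ref{lemma:readings}, so $\cF=\Phi(\ell_\cF)$ by
Lemma~\ref{lemma:least}(b).

If $\cF=\Phi(\ell_\cF)$, then $\cF$ contains the empty graph, so $\ell_\cF$ is
an RHS function by Fact~\ref{fact:rhs}. Lemma~\ref{lemma:readings} and
edge-consistency give
$\one_F\in\cP(\ell_\cF)\iff F^+\in\cF\iff F\in\cF$. Thus $\cP(\ell_\cF)$
represents $\cF$.
\end{proof}

Lemma~\ref{lemma:least}(a) and the addition of isolated vertices come from the
proofs of \cite[Lemmas~2 and~3]{ota}. What replaces the case analysis is the
identity $\cF=\Phi(\hat f)$. The next example shows that $\hat f$ cannot be
replaced by $f$ in this identity.

\begin{example}
\label{example:k4}
Let $G=K_4$, let $f(V)=3$, and let $f(S)=1$ for all other nonempty $S$. Then
$\cP(f)$ represents the family $\cF$ of forests with at most one edge. A path on
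three vertices is minimal infeasible, but it violates only the GSEC on $V$, and
it belongs to $\Phi(f)$. On its vertex set $S$ we have $f(S)=1$, whereas
$\hat f(S)=\ell_\cF(S)=2$.\qed
\end{example}

\subsection{Admissible RHS functions}
\label{subsection:rhs}

We next determine all the functions $f$ that represent a given family. As
in~\cite{ota}, for nonempty $\cF\subseteq\Omega$ we use the RHS function
\[
    u_\cF(S)\coloneqq\min\{|S|-\one_F(S):F\in\cF\}.
\]
By its definition (compare \cite[Lemma~5]{ota}), for any RHS function $g$,
\begin{equation}
    \label{eq:upper}
    g\le u_\cF\iff\one_F\in\cP(g)\text{ for all }F\in\cF.
\end{equation}
Moreover, $\hat f\ge f$, and $x(S)\le x(T)$ whenever $x\ge0$ and $S\subseteq T$.
So~\eqref{eq:hat} gives
\begin{equation}
    \label{eq:same}
    \cP(\hat f)=\cP(f).
\end{equation}

\begin{theorem}
\label{thm:rhs}
Let $\cF\subseteq\Omega$ be edge-consistent and contain the empty graph. For an
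RHS function $f$, the following are equivalent:
\begin{enumerate}[(i)]
    \item $\cP(f)$ represents $\cF$;
    \item $\ell_\cF\le\hat f\le u_\cF$;
    \item $\cP(u_\cF)\subseteq\cP(f)\subseteq\cP(\ell_\cF)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Then $\cF=\Phi(\hat f)$ as before, so $\ell_\cF\le\hat f$ by
Lemma~\ref{lemma:least}(b), and $\hat f\le u_\cF$ by~\eqref{eq:upper}
and~\eqref{eq:same}. This is (ii). Larger functions define smaller polytopes, so
(ii) and~\eqref{eq:same} give (iii).

Assume (iii). If $F\in\cF$, then $\one_F\in\cP(u_\cF)\subseteq\cP(f)$
by~\eqref{eq:upper}. If a forest $F$ has
$\one_F\in\cP(f)\subseteq\cP(\ell_\cF)$, then
$F^+\in\Phi(\ell_\cF)\subseteq\cF$ by Lemmas~\ref{lemma:readings}
and~\ref{lemma:least}(a), so $F\in\cF$. This proves (i).
\end{proof}

In \cite[Theorem~2]{ota}, the empty graph is not assumed to be in $\cF$, and (i)
is shown to be equivalent to (iii) together with $\cF=\Phi(\ell_\cF)$. Each side
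of that equivalence forces the empty graph into $\cF$, the first because
$0\in\cP(f)$ and the second because $\ell_\cF(\emptyset)=0$. The statement
therefore follows in full from Theorems~\ref{thm:main} and~\ref{thm:rhs}.

Criterion (ii) is especially simple when adding a vertex to a set never raises
$f$ by more than one, since then $\hat f=f$. This is the case for the functions
$\max\{1,\lceil|d(S)|/Q\rceil\}$ of capacitated vehicle routing~\cite{laporte}
and bike sharing rebalancing~\cite{dellamico}, where $Q>0$ is the capacity,
$d(S)=\sum_{v\in S}d_v$, and each demand satisfies $|d_v|\le Q$.

\section{Extension to formulations with side constraints}
\label{section:extension}

In applications the GSECs are combined with other constraints, such as the
degree constraints of vehicle routing. Following~\cite{ota}, we describe these
by a set $\cQ\subseteq\R^E$ that represents an edge-consistent family
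$\cC\subseteq\Omega$. We assume that $\cC$ is \emph{downward closed}, meaning
that it contains all subgraphs of its members. Let $\ell_{\cF,\cC}$ be the
function obtained by using $\cM(\cF)\cap\cC$ in place of $\cM(\cF)$ in
Definition~\ref{def:ell}.

\begin{proposition}
\label{prop:side}
Let $\cQ$ and $\cC$ be as above, and let $\cF\subseteq\cC$ be edge-consistent
and contain the empty graph. For an RHS function $f$, the following are
equivalent:
\begin{enumerate}[(i)]
    \item $\cP(f)\cap\cQ$ represents $\cF$;
    \item $\ell_{\cF,\cC}\le\hat f\le u_\cF$;
    \item $\cP(u_\cF)\subseteq\cP(f)\subseteq\cP(\ell_{\cF,\cC})$.
\end{enumerate}
When they hold, $\cF=\Phi(\ell_{\cF,\cC})\cap\cC$.
\end{proposition}
\begin{proof}
Write $\ell=\ell_{\cF,\cC}$. It is an RHS function by Fact~\ref{fact:rhs}, since
$\ell\le\ell_\cF$. As $\cC$ is downward closed, each forest in $\cC\setminus\cF$
contains a nonempty $H\in\cM(\cF)\cap\cC$, and $|H|<\ell(V(H))$. Hence
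\begin{equation}
    \label{eq:side}
    \Phi(\ell)\cap\cC\subseteq\cF.
\end{equation}
By Lemma~\ref{lemma:readings} and edge-consistency, (i) says that
$\cF=\Phi(\hat f)\cap\cC$.

Assume (i). As in \cite[Claim~2]{ota}, each $H\in\cM(\cF)\cap\cC$ is outside
$\Phi(\hat f)$ while its proper subgraphs are inside, so
$H\in\cM(\Phi(\hat f))$. Lemma~\ref{lemma:least}(b) gives
$\ell\le\ell_{\Phi(\hat f)}\le\hat f$. It follows that
$\cF\subseteq\Phi(\ell)\cap\cC$, so equality holds in~\eqref{eq:side}. Also
$\hat f\le u_\cF$ by~\eqref{eq:upper} and~\eqref{eq:same}. This proves (ii),
which gives (iii) by~\eqref{eq:same}.

Assume (iii). Each $F\in\cF$ has $\one_F\in\cP(u_\cF)\subseteq\cP(f)$, so
$F\in\Phi(\hat f)\cap\cC$. Each $F\in\Phi(\hat f)\cap\cC$ has
$\one_F\in\cP(f)\subseteq\cP(\ell)$, so $F^+\in\Phi(\ell)\cap\cC\subseteq\cF$
by Lemma~\ref{lemma:readings} and~\eqref{eq:side}, and thus $F\in\cF$. This
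proves (i).
\end{proof}

In \cite[Proposition~1]{ota}, condition (i) is shown to be equivalent to (iii)
together with $\cF=\Phi(\ell_{\cF,\cC})\cap\cC$, assuming that $\cC$ is nonempty
rather than that $\cF$ contains the empty graph. A nonempty downward closed
$\cC$ contains the empty graph, and each side of the equivalence then forces it
into $\cF$. So Proposition~\ref{prop:side} contains that statement as well.

\section{Concluding remarks}

Ota's characterization rests on two independent observations. The forests that
satisfy the GSECs of $f$ are those in $\Phi(\hat f)$, and a family
$\cF=\Phi(g)$ has $\ell_\cF$ as its least defining RHS function. Keeping these
observations apart removes both case analyses from the original proofs. It also
shows that the functions representing a representable family $\cF$ are exactly
those whose monotone version $\hat f$ lies between $\ell_\cF$ and $u_\cF$.

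\end{document}
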